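# COMPLETE SUPPORT CERTIFICATES FOR THE RELATIVE-ENTROPY AND WORST-GROUP POISSON LASSO EXIST IF AND ONLY IF THE REAL EXPONENTIAL FIELD IS DECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does every zero coefficient of a convex sparse estimator have a finite proof? We study this question for the relative-entropy lasso and the worst-group Poisson lasso, with rational data and no assumption of a strict inactive margin. For each model, a sound and complete certificate system exists, with no limit on size or checking time, if and only if the real exponential field is decidable. This is Tarski's open exponential function problem. The equivalence holds for the first model even when the Hessian is arbitrarily close to the identity near the solution, and for the second even with a single categorical covariate. Feasibility of rational exponential-cone programs is Turing equivalent to the same theory. The coefficients of unique worst-group Poisson estimators are exactly the real numbers definable with exponentiation. Without a ridge term, certification with $k+1$ groups is equivalent to certification of existential statements with $k$ exponentials, and the two-group support is decidable unconditionally. Our lower bounds do not cover the ordinary logistic elastic net.

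## 1 INTRODUCTION

A support certificate usually proves that a coefficient vanishes by bounding its gradient strictly below the penalty level. Safe screening does this on a dual region (Ndiaye et al., 2017). Anonymous (n.d.) does it on a primal neighborhood and proves eventual acceptance under strict complementarity and positive restricted curvature. That paper gives an exact checker for rational squared loss and leaves validated evaluation for other losses open.

Interval arithmetic can confirm a true strict inequality, but it cannot in general confirm a tie. Rational linear algebra resolves ties for squared loss. We ask whether any method can resolve them when the loss contains exponentials or logarithms.

Let

$$F(x)=h(x)+\lambda\|x\|_1,\qquad \lambda\in\mathbb Q_{>0}. \tag{1}$$

The *relative-entropy lasso* has

$$h(x)=\sum_t \operatorname{kl}\big(p_t(x),q_t(x)\big),\qquad \operatorname{kl}(p,q)=p\log(p/q)-p+q, \tag{2}$$

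where $p_t,q_t$ are rational affine functions. We set $\operatorname{kl}(0,q)=q$ for $q\ge0$, and $\operatorname{kl}=+\infty$ at all other points outside the open positive quadrant. This is half the Poisson deviance, with both arguments allowed to depend on $x$.

The *worst-group Poisson lasso* has

$$h(x)=\max_g L_g(x)+\frac{\lambda_2}{2}\|x\|_2^2,\qquad L_g(x)=\frac1{m_g}\sum_{t\in g}\big(e^{X_tx}-y_tX_tx\big). \tag{3}$$

Group $g$ has $m_g$ observations, with rational rows $X_t$ and nonnegative integer counts $y_t$. The ridge parameter $\lambda_2\ge0$ is rational. Every instance of either model is convex.

The problem ZERO asks whether some minimizer has $x_j=0$, for a given instance and index $j$. All our hard instances have unique minimizers. A *complete certificate system* is a terminating checker that accepts some finite string exactly when the answer is yes. Such a system exists precisely when the yes-instances are recursively enumerable (r.e.). The definition permits primal, dual, symbolic, and numerical arguments of any cost.

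Write $\mathbb R_{\exp}=(\mathbb R;+,\cdot,<,\exp)$. Tarski (1951) proved that the real field has a decidable first-order theory and asked whether this survives the addition of exponentiation. His question allows nonconvex constraints and arbitrary alternation of quantifiers. We show that certifying one zero of a convex estimator already has its full difficulty.

**Contributions.**

- **C1. An equivalence with Tarski's problem.** For either model, complete certificates, exact support algorithms, and computable lower bounds on nonzero coefficients each exist if and only if $\mathbb R_{\exp}$ is decidable. The same holds for deciding exponential-cone feasibility (Theorem 7).
- **C2. Universality of convex estimators.** The coefficients of unique minimizers for (3) are exactly the numbers definable in $\mathbb R_{\exp}$ (Corollary 4). For (2), the sign of any such number can determine one support decision in a locally well-conditioned problem (Theorem 5).
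- **C3. An exact count of exponentials.** When $\lambda_2=0$, certification with $k+1$ groups corresponds to $k$ exponentials (Theorem 8). Two groups are decidable. Three groups already contain all rational identities $e^{e^a}=b$ and $\log a\cdot\log b=c$.

## 2 RELATION TO EXISTING THEORY

Wilkie (1996) proved that $\mathbb R_{\exp}$ is model complete. Macintyre & Wilkie (1996) proved decidability under Schanuel's conjecture, and reduced the unconditional question to recognizing equalities at nonsingular roots of exponential systems. Richardson (1997) gave a related conditional zero test. Those systems have no convexity. We use these results and supply the passage to convex optimization.

Approximate optimization with exponential terms is well developed (Straszak & Vishnoi, 2019; Bürgisser et al., 2020). Exact decisions can be harder. Tarasov & Vyalyi (2008) embed arithmetic-circuit comparison in semidefinite feasibility, and Slot et al. (2025) distinguish the exact and approximate problems for convex polynomials. These algebraic problems are decidable by Tarski's theorem, so the issue there is running time. Here it is whether any algorithm exists. We know of no earlier reduction of Tarski's problem to a standard class of convex programs. The hardness of recognizing signomial convexity (Zheng et al., 2026) is a separate matter, since our instances are convex by their form.

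The models come from relative-entropy optimization (Csiszár & Tusnády, 1984; Chandrasekaran & Shah, 2017) and worst-group risk minimization (Sagawa et al., 2020). Our realizations use exact penalization (Han & Mangasarian, 1979). They also use the principle that a penalty centered near a regular feasible point makes a convex relaxation tight, developed for quadratic constraints by Madani et al. (2020). Keeping the number of groups exact needs a further construction.

Table 1: Exact support decisions with rational data.

| Model | Status of ZERO | Basis |
|---|---|---|
| Squared loss | Decidable | Tarski's theorem |
| Logistic, any number of groups, no ridge | Decidable | Proposition 9 |
| Poisson, at most two groups, no ridge | Decidable | Theorem 8 |
| Poisson, $k+1$ groups, no ridge | Certifiable exactly when $k$ exponentials are | Theorem 8 |
| Models (2) and (3) | Turing equivalent to the theory of $\mathbb R_{\exp}$ | Theorem 7 |

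## 3 EXPONENTIAL EQUATIONS AND THEIR NORMAL FORM

**Notation and presentations.** Exponentials and logarithms act componentwise, and $\mathbf e_i$ is a coordinate vector. An *exponential polynomial* is an element of $\mathbb Q[\xi,e^\xi]$, where $\xi=(\xi_1,\dots,\xi_k)$. A *regular root* is a zero of a square system $f$ of exponential polynomials at which $Df$ is invertible.

A regular root is *validated* by a rational cube with center $\xi^0$ and radius $r$, together with an invertible rational matrix $C$, such that

$$\sup_{\|\xi-\xi^0\|_\infty\le r}\|I-C\,Df(\xi)\|_\infty<\tfrac12,\qquad \|Cf(\xi^0)\|_\infty<\tfrac r2. \tag{4}$$

This is the usual contraction test (Rump, 2010). Every regular root has a validation, validations are r.e., and a validated root $\xi^\star$ is computable to any accuracy. A *presentation* of a real number $\alpha$ is a validated root together with an exponential polynomial $g$ such that $\alpha=g(\xi^\star)$.

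We use three published results.

- **(F1)** Every formula of $\mathbb R_{\exp}$ is equivalent to an existential formula (Wilkie, 1996).
- **(F2)** An exponential polynomial with a real zero vanishes at some regular root in the same variables (Wilkie, 1996, Theorem 5.1).
- **(F3)** There is a recursive set of true sentences that, together with all true existential sentences, axiomatizes the theory of $\mathbb R_{\exp}$. The theory is decidable if Schanuel's conjecture holds (Macintyre & Wilkie, 1996).

Here Schanuel's conjecture says that $\mathbb Q(\xi,e^\xi)$ has transcendence degree at least $k$ whenever $\xi_1,\dots,\xi_k\in\mathbb R$ are linearly independent over $\mathbb Q$. The next lemma records standard consequences of these facts.

**Lemma 1 (Presentations).** *A real number is definable in $\mathbb R_{\exp}$ without parameters if and only if it has a presentation. If the presentations of zero are r.e. relative to an oracle, then the theory of $\mathbb R_{\exp}$ is decidable relative to that oracle.*

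We next remove products and constant terms.

**Lemma 2 (Normal form).** *From a presentation of $\alpha$ one can compute square rational matrices $A,B$ and a computable point $v^\star$ such that*

$$\Phi(v)=Av+B(e^v-\mathbf 1) \tag{5}$$

*vanishes at $v^\star$, the matrix $J=D\Phi(v^\star)$ is invertible, $v_1^\star=\alpha$, and $v_i^\star>0$ for $i\ge2$.*

Appendix A proves both lemmas. The matrix $J$ need not be symmetric or definite, so $\Phi$ is generally not the gradient of a convex function.

## 4 CONVEX PROBLEMS WITH A PRESCRIBED SOLUTION

### 4.1 WORST-GROUP POISSON REGRESSION

**Theorem 3 (Prescribed coefficient).** *Fix rationals $\lambda>0$ and $\lambda_2\ge0$. From a presentation of $\alpha\ge0$ one can compute an instance of (3) whose unique minimizer has $x_1^\star=\alpha$. Every row of the design is zero or a coordinate vector.*

**Why the construction works.** Take the group losses $L_0\pm\delta\Phi_j$, where $L_0$ is a separable Poisson loss. For small $\delta$, each is again a Poisson loss. Their maximum is $L_0+\delta\|\Phi\|_\infty$, whose subdifferential at $v^\star$ has nonempty interior. Rational data need only make the remaining gradient small, and $v^\star$ is then the exact minimizer.

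**Corollary 4 (Universality).** *Fix rationals $\lambda>0$ and $\lambda_2\ge0$. A real number is a coefficient of the unique minimizer of some instance of (3) if and only if it is definable in $\mathbb R_{\exp}$ without parameters.*

### 4.2 A SMOOTH LOSS WITH NEARLY IDENTITY CURVATURE

The maximum in (3) makes the loss nonsmooth. The next result shows that the difficulty persists for a loss that is analytic and well conditioned around the solution.

**Theorem 5 (Prescribed support decision).** *From a presentation of $\alpha$ and a rational $0<\varepsilon<1/2$, one can compute a penalty $\lambda$ and an instance of (2), with coordinates $x_0,\dots,x_n$, having the following properties. Put $z=(0,1,\dots,1)$.*

1. *On the cube $\|x-z\|_\infty\le1$, the loss is analytic and $(1-\varepsilon)I\preceq\nabla^2h(x)\preceq(1+\varepsilon)I$.*
2. *The global minimizer is unique and satisfies $\|x^\star-z\|_2<\varepsilon$.*
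3. *We have $x_0^\star=0$ if and only if $\alpha\le0$. Moreover, $|x_0^\star|\le4\max(\alpha,0)$.*

**Why the construction works.** The gradient of $\operatorname{kl}$ is $(v,1-e^v)$, where $v=\log(p/q)$. Active stationarity is therefore an arbitrary affine system in $v$ and $e^v$. Requiring the ratios $p_t/q_t$ to equal $e^{v_t^\star}$ is a linear system in $x$ with matrix $J^\top$. The Hessian has the form $JDJ^\top$ with $D$ positive diagonal, so it is positive definite for every invertible $J$.

All signs but one are known in these instances. When $\alpha=0$, the sign-separation and curvature conditions of Anonymous (n.d.) hold near the solution. The only local condition that fails is the strict margin at coordinate zero.

### 4.3 EXPONENTIAL-CONE PROGRAMS

Let $\mathcal K=\operatorname{cl}\{(a,b,c):b>0,\ be^{a/b}\le c\}$. A *rational exponential-cone program* has a rational linear objective, rational linear constraints, and constraints placing rational affine triples in $\mathcal K$.

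**Proposition 6 (Conic realization).** *From a presentation of $\alpha$ one can compute a rational exponential-cone system that is feasible exactly when $\alpha=0$. One can also compute a program with nonempty compact feasible set whose optimal value is one if $\alpha=0$ and zero otherwise.*

These programs are not strictly feasible, so the second statement is compatible with interior-point guarantees. Appendix B proves the results of this section.

## 5 CERTIFICATES AND TARSKI'S PROBLEM

### 5.1 THE EQUIVALENCE

**Theorem 7 (Complete certification).** *Consider either model (2), with $\lambda$ part of the input, or model (3), with any fixed rationals $\lambda>0$, $\lambda_2\ge0$ and an unrestricted number of groups. The following are equivalent.*

- *(a) The first-order theory of $\mathbb R_{\exp}$ is decidable.*
- *(b) ZERO is decidable.*
- *(c) ZERO has a complete certificate system.*
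- *(d) There is a computable function $b$ such that, in every instance of bit length $L$ with a unique minimizer, each nonzero coefficient has magnitude at least $2^{-b(L)}$.*
- *(e) Feasibility of rational exponential-cone programs is decidable.*
- *(f) Some algorithm approximates, within $1/3$, the optimal value of every rational exponential-cone program with nonempty compact feasible set.*

*Each of (b)–(d) implies (a) even when required only on the instances of Theorem 3, or of Theorem 5 with fixed $\varepsilon$. Unconditionally, the theory of $\mathbb R_{\exp}$, ZERO, and exponential-cone feasibility are Turing equivalent.*

Statement (d) is what a solver needs in order to stop at a precomputed accuracy and round small coefficients to zero. Any such bound, however fast $b$ grows, would settle Tarski's problem. By (F3), Schanuel's conjecture implies all six statements. Appendix C gives the proof.

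### 5.2 ONE EXPONENTIAL FOR EACH ADDITIONAL GROUP

Let $\mathcal E_k$ consist of the descriptions of semialgebraic sets $S\subseteq\mathbb R^{2k}$, defined over $\mathbb Q$, that contain a point $(v,e^v)$. By quantifier elimination, this permits any number of auxiliary algebraic variables. Only the number of exponentials is limited.

**Theorem 8 (Group hierarchy).** *Fix $k\ge0$, a rational $\lambda>0$, and $\lambda_2=0$. For model (3) with at most $k+1$ groups, ZERO has a complete certificate system if and only if $\mathcal E_k$ is r.e. With at most two groups, ZERO is decidable.*

With three groups, a complete system would certify every true identity $e^{e^a}=b$ or $\log a\cdot\log b=c$ among positive rationals. We know of no unconditional procedure for that task.

**Why the count is exact.** Poisson stationarity is algebraic in $e^x$. Only the $k$ comparisons between group losses involve $x$ itself, which gives one direction.

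For the converse, the $k$ free group multipliers are all needed for exponential equations. The algebraic equations must therefore be enforced by smooth convex terms. We generate the relevant field by elements whose other conjugates lie near the negative real axis. Their characteristic polynomials have one sign change. After division by a suitable power, such a polynomial is the derivative of a positive sum of powers, and so yields a Poisson loss. Appendix D gives the construction.

### 5.3 MODELS OUTSIDE THE REDUCTION

**Proposition 9 (Two limits).** *Replace the Poisson loss in (3) by logistic loss. If $\lambda_2=0$, then ZERO is decidable for any number of groups. For one group with logistic or Poisson loss and $\lambda_2>0$, Schanuel's conjecture implies that no coefficient of the minimizer is an irrational algebraic number.*

Under that conjecture, the ordinary logistic elastic net cannot produce $\sqrt2$, so Corollary 4 does not extend to it. Appendix E gives the proof.

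## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

The results are equivalences with an open problem. They do not prove undecidability, and they give no running-time bounds. They concern exact ties for represented rational data, so they leave intact the usefulness of sufficient tests on instances with strict margins. The curvature bounds in Theorem 5 are local, and that theorem has no ridge term. For the ordinary logistic elastic net, (F3) gives conditional decidability, while unconditional decidability remains open here.

**Conclusion.** For the two models studied, a complete replacement for the strict inactive-margin test exists exactly when Tarski's problem has a positive answer. Convexity, uniqueness, an accurate candidate, and nearly identity local curvature do not make that task easier. An exact algorithm for general exponential-cone programs faces the same requirement.

## REFERENCES

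Anonymous. Computable support and convergence certificates for cyclic coordinate descent. Manuscript under review, n.d.

P. Bürgisser, Y. Li, H. Nieuwboer, and M. Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110, 2020.

V. Chandrasekaran and P. Shah. Relative entropy optimization and its applications. *Mathematical Programming*, 161:1–32, 2017.

I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237, 1984.

S.-P. Han and O. L. Mangasarian. Exact penalty functions in nonlinear programming. *Mathematical Programming*, 17:251–269, 1979.

S. G. Hoggar. Chromatic polynomials and logarithmic concavity. *Journal of Combinatorial Theory, Series B*, 16:248–254, 1974.

A. Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, pp. 441–467. A K Peters, 1996.

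R. Madani, M. Kheirandishfard, J. Lavaei, and A. Atamtürk. Penalized semidefinite programming for quadratically-constrained quadratic optimization. *Journal of Global Optimization*, 78:423–451, 2020.

S. McCallum and V. Weispfenning. Deciding polynomial-transcendental problems. *Journal of Symbolic Computation*, 47:16–31, 2012.

E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *Journal of Machine Learning Research*, 18(128):1–33, 2017.

D. Richardson. How to recognize zero. *Journal of Symbolic Computation*, 24:627–645, 1997.

S. M. Rump. Verification methods: Rigorous results using floating-point arithmetic. *Acta Numerica*, 19:287–449, 2010.

S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. In *International Conference on Learning Representations*, 2020.

L. Slot, D. Steurer, and M. Wiedmer. Hesse's redemption: Efficient convex polynomial programming. arXiv:2511.03440, 2025.

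D. Straszak and N. K. Vishnoi. Maximum entropy distributions: Bit complexity and stability. arXiv:1711.02036, 2019.

S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156:2070–2078, 2008.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, second edition, 1951.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.

R. Zheng, I. Sakos, and A. Varvitsiotis. Recognizing signomial convexity is hard. arXiv:2610.01812, 2026.

## A PRESENTATIONS AND THE NORMAL FORM

**Effective choices.** Several constructions choose rational parameters subject to finitely many strict inequalities between computable reals. These reals may be maxima of computable functions on rational boxes. Whenever such parameters exist, a dovetailed search finds them. No construction tests equality of computable reals.

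*Proof of Lemma 1.* An existential formula can be effectively rewritten as the solvability of one equation $g=0$, with $g$ an exponential polynomial. To do so, name every argument of $\exp$ by a variable and replace $a>0$ by $\exists s\,(as^2=1)$. Then combine equations by products and sums of squares.

If $\alpha$ is definable, (F1) makes $\{\alpha\}$ a coordinate projection of such a zero set. By (F2), $\alpha$ is a coordinate of a regular root, so it has a presentation. Conversely, a presentation is a definition.

By (F2), the sentence $\exists\xi\,g(\xi)=0$ is true exactly when some presentation of zero uses $g$. Under the oracle hypothesis, the true existential sentences are therefore r.e. By (F3), so is the whole theory. A complete r.e. theory is decidable, and this argument relativizes. □

*Proof of Lemma 2.* Adjoin a variable $v_1$ and the equation $v_1=g(\xi)$. This preserves regularity.

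Suppose an equation contains a product $ab$, where $a,b$ are affine in the variables and their exponentials. Choose an integer $C$ with $a+C>0$ and $b+C>0$ at the root. Adjoin variables $p,q,s$ and equations

$$e^p=a+C,\qquad e^q=b+C,\qquad s=p+q,$$

and replace $ab$ by $e^s-C(a+b)-C^2$. The new equations have an invertible Jacobian in $(p,q,s)$. Eliminating these variables recovers the old system, so the Schur complement shows that the enlarged root is regular. After finitely many steps, every equation is affine in the variables and their exponentials.

Next adjoin $\sigma,\sigma'$ with

$$\sigma'=2\sigma,\qquad e^{\sigma'}-1=3(e^\sigma-1).$$

The root $\sigma=\log2$ is regular, because $e^{2\sigma}-3e^\sigma+2$ has derivative $2$ there.

For each earlier variable $v_i$ other than $v_1$, replace its linear occurrences by $v_i'-C\sigma$ and its exponential by $2^{-C}e^{v_i'}$. A large integer $C$ makes the root value of $v_i'$ positive. Finally, write the equations in terms of the variables and the differences $e^v-1$, and replace each remaining constant $c$ by $c(e^\sigma-1)$.

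At $\sigma=\log2$, the earlier equations have only been translated. The two new equations involve only $\sigma,\sigma'$. Hence the Jacobian is block triangular and invertible. □

## B PROOFS OF THE CONVEX REALIZATIONS

Take $\Phi$ and $v^\star\in\mathbb R^n$ from Lemma 2. Put $w^\star=e^{v^\star}$ and $W=\operatorname{diag}(w^\star)$, so that $J=A+BW$.

### B.1 WORST-GROUP POISSON REGRESSION

*Proof of Theorem 3.* Choose a rational $\delta>0$ such that every entry of $\delta A$ and $\delta B$ has magnitude below $1/(2n)$. Set

$$b=\frac{w^\star}{2n}+\lambda_2v^\star+\lambda\mathbf 1.$$

Since $v^\star\ge0$, every $b_i$ exceeds $1/(2n)$. Choose a rational vector $\beta$ with $\beta_i>1/(2n)$ and $\|J^{-\top}(b-\beta)\|_1<\delta$. Define

$$L_0(x)=1+\frac1{2n}\sum_i(e^{x_i}-1)-\beta^\top x.$$

Each of the $2n$ functions $L_0\pm\delta\Phi_j$ has the form

$$1+\sum_i\pi_i(e^{x_i}-1)-\sum_i\beta_i'x_i,\qquad 0<\pi_i<1/n,\quad \beta_i'>0.$$

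Let $m$ be a common denominator of these coefficients. For each $i$, take $m\pi_i$ rows equal to $\mathbf e_i^\top$, with total count $m\beta_i'$. Add zero rows to reach $m$ observations. The displayed function is the average Poisson loss of this group.

All groups have equal loss at $v^\star$. Also, $\mathbf 1$ is a subgradient of $\|\cdot\|_1$ there. Therefore

$$\partial F(v^\star)\supseteq b-\beta+\delta J^\top\{\zeta:\|\zeta\|_1\le1\}.$$

The right side contains a neighborhood of zero. Convexity gives $F(x)\ge F(v^\star)+c\|x-v^\star\|_2$ for some $c>0$ and all $x$. □

*Proof of Corollary 4.* A coordinate of a unique minimizer is first-order definable. Conversely, apply Lemma 1 and Theorem 3 to $|\alpha|$. If $\alpha<0$, negate the first feature. □

### B.2 THE RELATIVE-ENTROPY LASSO

*Proof of Theorem 5.* **Step 1. Preconditioning.** Adjoin one variable and an equation setting it equal to one. Reusing the notation, the system is now $Av+B(e^v-\mathbf 1)+c=0$ with $c\ne0$.

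Let $H=JW^{-1}J^\top\succ0$. Choose an orthogonal matrix $O$ such that $OH^{-1/2}c$ is a positive multiple of $\mathbf 1$. Rational pairs $(R,\gamma)$ are dense in the linear space defined by $Rc=\gamma\mathbf 1$. Taking $R$ close to $OH^{-1/2}$ and multiplying the system by $R$, we may assume

$$\Phi(v)=Av+B(e^v-\mathbf 1)+\gamma\mathbf 1,\qquad \gamma>0,\qquad \|JW^{-1}J^\top-I\|_2<\varepsilon/2.$$

**Step 2. The instance.** Let $K$ be a positive integer and $\tilde w$ a rational approximation to $w^\star$. Put $\lambda=K\gamma$ and $d=(x_1-1,\dots,x_n-1)$. Define terms $1,\dots,n$ of (2) by

$$p(x)=K^2\tilde w+KA^\top d-\frac{x_0}{K}\mathbf e_1,\qquad q(x)=K^2\mathbf 1-KB^\top d.$$

Add one term with $p_0=K^2(1+\gamma)^2$ and $q_0(x)=K^2(1+\gamma)+Kx_0$. With $v=\log(p/q)$, differentiation at a point with $x_0=0$ gives

$$\nabla_dh+\lambda\mathbf 1=K\Phi(v),\qquad \partial_0h=-\lambda-v_1/K. \tag{6}$$

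**Step 3. Curvature.** The Hessian is

$$\nabla^2h=\sum_{t=0}^n\frac1{p_t}\Big(\nabla p_t-\frac{p_t}{q_t}\nabla q_t\Big)\Big(\nabla p_t-\frac{p_t}{q_t}\nabla q_t\Big)^\top.$$

Let $K\to\infty$ and $\tilde w\to w^\star$. Uniformly on the cube, $p/K^2\to w^\star$ and $q/K^2\to\mathbf 1$. The Hessian thus converges uniformly to $\operatorname{diag}(1,JW^{-1}J^\top)$.

Fix $K$ so large that all $p_t,q_t$ are positive on the cube and the Hessian bounds hold strictly there, for all $\tilde w$ near $w^\star$. Require also $|\alpha|/K<\min(\varepsilon/8,\lambda)$. Then choose such a $\tilde w$ for which

$$\bar d=KJ^{-\top}(w^\star-\tilde w)$$

has Euclidean norm below $\varepsilon/2$. Property 1 follows.

**Step 4. The support.** At $\bar x=(0,\mathbf 1+\bar d)$ we have $p=Wq$, so $v=v^\star$. The last $n$ coordinates of $\bar x$ are positive. By (6),

$$\partial F(\bar x)=[-\alpha/K-2\lambda,\,-\alpha/K]\times\{0\}^n.$$

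Thus $\bar x$ is the unique minimizer on the hyperplane $x_0=0$. It is globally optimal exactly when $\alpha\le0$.

Write $\alpha_+=\max(\alpha,0)$. On the cube, strong convexity gives

$$F(x)\ge F(\bar x)-\frac{\alpha_+}{K}\|x-\bar x\|_2+\frac14\|x-\bar x\|_2^2.$$

The right side exceeds $F(\bar x)$ on the sphere of radius $\varepsilon/2$ about $\bar x$. As in the boundary argument of Anonymous (n.d.), convexity yields a unique global minimizer inside that sphere. The same inequality gives $\|x^\star-\bar x\|_2\le4\alpha_+/K$. Properties 2 and 3 follow. □

### B.3 THE CONIC SYSTEM

*Proof of Proposition 6.* Return to the homogeneous system (5). Choose a rational $\tilde w$ so close to $w^\star$ that $\zeta^\star=J^{-\top}(\tilde w-w^\star)$ satisfies $\mathbf 1+B^\top\zeta^\star>0$. Define

$$p(\zeta)=\tilde w-A^\top\zeta,\qquad q(\zeta)=\mathbf 1+B^\top\zeta,\qquad c(v,w)=\sum_i(w_i-1-\tilde w_iv_i).$$

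Then $p(\zeta^\star)=Wq(\zeta^\star)$. On the set $\mathcal C=\{(v,w):Av+B(w-\mathbf 1)=0,\ w\ge e^v\}$, every $\zeta$ satisfies

$$c(v,w)=\sum_i\big[q_i(w_i-1)-p_iv_i\big]\ge-\sum_i\operatorname{kl}(p_i,q_i). \tag{7}$$

The inequality uses $\operatorname{kl}(p,q)=\sup_v[pv-q(e^v-1)]$. At $\zeta=\zeta^\star$, equality holds exactly at $(v^\star,w^\star)$. This point is therefore the unique minimizer of $c$ on $\mathcal C$.

Consider the system

$$(v,w)\in\mathcal C,\qquad r_i\ge\operatorname{kl}(p_i(\zeta),q_i(\zeta)),\qquad c(v,w)+\sum_ir_i\le0.$$

Its nonlinear constraints are $(v_i,1,w_i)\in\mathcal K$ and $(q_i-p_i-r_i,p_i,q_i)\in\mathcal K$. It has a solution with $(v,w,\zeta)=(v^\star,w^\star,\zeta^\star)$. For any solution, (7) applied to $(v^\star,w^\star)$ gives

$$c(v,w)\le-\sum_ir_i\le c(v^\star,w^\star),$$

so $v=v^\star$. Adding $v_1=0$ proves the first claim.

For the second, add rational bounds on all variables, large enough to contain the solution just described. Multiply every constant term by a new variable $\theta\in[0,1]$, and maximize $\theta$. The feasible set is compact and contains zero. Dividing a feasible point with $\theta>0$ by $\theta$ gives a solution of the preceding system. The value is therefore one if $\alpha=0$ and zero otherwise. □

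## C PROOF OF THE EQUIVALENCE

*Proof of Theorem 7.* ZERO, uniqueness of a minimizer, conic feasibility, and comparison of a coefficient or optimal value with a rational are all first-order statements in $\mathbb R_{\exp}$. Hence (a) implies (b), (e), and (f). It also implies (d): for each of the finitely many instances of length $L$, decide uniqueness, identify the nonzero coefficients, and search for a lower bound. Clearly (b) implies (c).

Given a presentation of $\alpha$, form one of $\alpha^2$ and apply Theorem 3 or Theorem 5. The distinguished coefficient vanishes exactly when $\alpha=0$, and its magnitude is at most $4\alpha^2$.

Under (c), the presentations of zero are therefore r.e. Under (d), either $\alpha=0$ or $4\alpha^2\ge2^{-b(L)}$, where $L$ is the length of the constructed instance. Numerical approximation decides which holds. Under (e) or (f), Proposition 6 decides whether $\alpha=0$. In every case Lemma 1 gives (a).

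The arguments for (b) and (e) hold relative to an oracle, which proves the Turing equivalences. □

## D PROOF OF THE GROUP HIERARCHY

Throughout this appendix, semialgebraic sets and functions are defined over $\mathbb Q$. A *posynomial* is a finite sum of monomials with positive rational coefficients and rational exponents.

### D.1 FROM GROUPS TO EXPONENTIALS

Repeat groups if necessary so that there are $k+1$. Put $U=e^x$ and write $L_g=P_g(U)-\beta_g^\top x$, with $P_g$ a posynomial. A point is optimal exactly when

$$\sum_g\mu_g\nabla L_g(x)+\lambda s=0$$

for some $s\in\partial\|x\|_1$ and some probability vector $\mu$ supported on the groups of maximal loss.

The displayed equation, the condition on $s$, and the condition $x_j=0$ are semialgebraic in $(U,\mu,s)$. For $g\le k$, introduce $v_g$ by $e^{v_g}=U^{\beta_g-\beta_{k+1}}$. Then

$$L_g-L_{k+1}=P_g(U)-P_{k+1}(U)-v_g,$$

so the support condition on $\mu$ is semialgebraic in $(U,\mu,v)$. Eliminating $U,\mu,s$ reduces ZERO to membership in $\mathcal E_k$.

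The set $\mathcal E_0$ is decidable by Tarski's theorem. McCallum & Weispfenning (2012) decide sentences over the real field in which $\exp$ is applied only to the outermost quantified variable. Hence $\mathcal E_1$ is decidable as well.

It remains to show that $\mathcal E_k$ is r.e. if ZERO is r.e. for $k+1$ groups.

### D.2 CHARTS AND THEIR POISSON INSTANCES

Let $S\subseteq\mathbb R^{2k}$ be semialgebraic. We use positive variables $U=(\tau,Y)$, with $k$ *free* variables $\tau$ and any number of *dependent* variables $Y$. A *chart for $S$* consists of:

- the graph $\Gamma$ of a positive $C^1$ semialgebraic map $\tau\mapsto Y(\tau)$ on a positive rational box;
- functions $\Phi_i(U)=R_i(U)-\ell_i(\log U)$ for $i\le k$, where $R_i$ is a rational Laurent polynomial and $\ell_i$ a rational linear form;
- a posynomial $Q$ and a set $I\subseteq\{1,\dots,k\}$.

Put $G=\sum_{i\in I}(\tau_i-2)^2$. We require the following.

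1. No coordinate equals one on $\Gamma$, and $\Phi_i(\mathbf 1)=0$ for all $i$.
2. All partial derivatives of $Q$ and of the $\Phi_i$ in the dependent variables vanish on $\Gamma$.
3. The posynomial $Q$ contains every monomial of $G$ and of the $R_i$, and every $U_j^{\pm1}$.
4. At each point of $\Gamma$ with $G=0$, we have $(R(U),\exp\ell(\log U))\in S$.
5. The map $\tau\mapsto\Phi(\tau,Y(\tau))$ has a zero validated as in (4). Denote the corresponding point of $\Gamma$ by $U^\star$.

The requirements on $\Gamma$ and conditions 1–4 are decidable by Tarski's theorem. Condition 5 is r.e. Thus charts for $S$ can be enumerated. If $G(U^\star)=0$, then $v=R(U^\star)=\ell(\log U^\star)$ witnesses $S\in\mathcal E_k$.

**Lemma 10 (Testing a chart).** *From a chart one can compute an instance of (3), with $\lambda_2=0$ and $k+1$ groups, whose unique minimizer has $x_0=0$ exactly when $G(U^\star)=0$.*

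*Proof.* Write $Q=\sum_aq_aU^a$ and $G=\sum_aG_aU^a$. Use coordinates $x=(x_0,x')$ with $U=e^{x'}$, and set

$$L_0=\kappa\Big[\sum_aq_aU^a\big(1+e^{-G_ax_0/q_a}\big)+e^{x_0}+e^{-x_0}\Big]+\kappa'-\lambda x_0-\beta^\top x'.$$

Choose positive rationals $\kappa,\kappa'$ with $L_0(0)=1$. The groups are

$$L_0+\delta\Phi_1,\quad\dots,\quad L_0+\delta\Phi_k,\quad L_0-\delta\sum_i\Phi_i.$$

By condition 3, a small rational $\delta>0$, independent of $\beta$, keeps all exponential coefficients positive. We count the constant as the exponential of a zero row. By condition 1, the coefficients sum to one in each group. The rows include all signed coordinate vectors, so nonnegative counts can produce any rational linear term. After clearing denominators, each function is an average Poisson loss. Each is strictly convex and coercive, so the minimizer is unique.

At $\bar x=(0,\log U^\star)$, all group losses agree. The signs of $\bar x'$ are known by condition 1. For each dependent coordinate, take $\beta_j=\lambda\operatorname{sign}(\bar x_j)$. Condition 2 then gives stationarity in that coordinate for every group.

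By conditions 2 and 5, the gradients of the $\Phi_i$ form a basis of the free-coordinate subspace. The convex hull of the $k+1$ perturbation gradients therefore contains a neighborhood of zero in that subspace. Choose the free entries of $\beta$ rationally so that the free gradient of $L_0+\lambda\|x'\|_1$ is small enough to be cancelled by this hull.

Every group has $x_0$-derivative $-\kappa G(U^\star)-\lambda$ at $\bar x$. It follows that $\bar x$ minimizes $F$ on $x_0=0$, and that it is globally optimal if $G(U^\star)=0$. If $G(U^\star)>0$, the derivative of $F$ in the direction $\mathbf e_0$ is $-\kappa G(U^\star)<0$. □

### D.3 EVERY TRUE STATEMENT HAS A CHART

**Lemma 11 (Existence of a chart).** *If $S\in\mathcal E_k$, then $S$ has a chart with $G(U^\star)=0$.*

The proof need not be effective, because charts are found by enumeration.

*Proof.* **Step 1. A regular witness.** This step is a variant of (F2). Choose $(v^\star,u^\star)\in S$ with $u^\star=e^{v^\star}$ so that $\mathbb K=\mathbb Q(v^\star,u^\star)$ has minimal transcendence degree $r$. Let $t^\star\in\mathbb R^r$ be a transcendence basis, and put $\mathbb K_0=\mathbb Q(t^\star)$.

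Each element of $\mathbb K$ is a simple root of its minimal polynomial over $\mathbb K_0$. It therefore extends to an analytic semialgebraic function of $t$ near $t^\star$. No nonzero rational polynomial vanishes at $t^\star$, so every semialgebraic statement true at $t^\star$ is true nearby. We call this *persistence*.

By persistence, $(v(t),u(t))\in S$ near $t^\star$. The Jacobian of $\Psi(t)=v(t)-\log u(t)$ has semialgebraic entries, so its rank is also constant near $t^\star$.

If that rank were below $r$, the constant rank theorem would give a nonconstant arc of zeros of $\Psi$. Some point of the arc has a rational coordinate. It gives a witness of smaller transcendence degree, a contradiction. Hence the rank is $r\le k$. After relabeling, the first $r$ components of $\Psi$ have an invertible Jacobian. Put $I=\{r+1,\dots,k\}$.

**Step 2. Suitable generators.** Call $y\in\mathbb K$ *good* if $y>0$, $y\ne1$, and every $\mathbb K_0$-embedding $\mathbb K\to\mathbb C$ other than the inclusion sends $y$ into the sector $|\arg(-z)|<\pi/3$.

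The field $\mathbb K$ is dense in $\mathbb K\otimes_{\mathbb K_0}\mathbb R$, which is a product of copies of $\mathbb R$ and $\mathbb C$. The conditions above define a nonempty open subset of this algebra, so a good element $y$ exists.

For any $a\in\mathbb K$, the element $y+a/N$ is good for large $N$. Good elements therefore span $\mathbb K$ over $\mathbb Q$.

If $a\in\mathbb K$ is close to one in the algebra, then $ay$ is good, so $a$ is a quotient of good elements. Every element of $\mathbb K$ in the identity component of the unit group is a product of such elements $a$. To see this, subdivide a path from one and approximate the intermediate points by density. Each $(u_i^\star)^2$ lies in that component.

Thus there are good $y_1,\dots,y_l$ and rational linear forms $A_i,B_i$ with

$$v_i^\star=A_i(y),\qquad \log u_i^\star=B_i(\log y).$$

Put $\Psi_i^\sharp(Y)=A_i(Y)-B_i(\log Y)$.

**Step 3. One sign change.** Let $d=[\mathbb K:\mathbb K_0]$. The characteristic polynomial of a good element $y$ over $\mathbb K_0$ is

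$$f(Y)=\sum_{b=0}^dc_bY^b=(Y-y)g(Y).$$

The polynomial $g$ is a product of factors $Y+a$ and $Y^2+2a\cos\varphi\,Y+a^2$, with $a>0$ and $\cos\varphi>1/2$. Each factor has positive log-concave coefficients. Products preserve this property (Hoggar, 1974), so the ratios $g_{b-1}/g_b$ are nondecreasing. In particular, $g(y)>0$ and $y$ is a simple root.

Since $c_b=g_{b-1}-yg_b$, there is an integer $0\le b_0<d$ such that $c_b\le0$ for $b\le b_0$ and $c_b\ge0$ for $b>b_0$. Also $c_0<0<c_d$. With $\theta=b_0+1/(2d)$, define

$$P(Y)=\sum_{b=0}^d\frac{c_b}{b-\theta}Y^{b-\theta}. \tag{8}$$

Its coefficients are nonnegative, and $P'(Y)=Y^{-\theta-1}f(Y)$ vanishes at $y$.

The extreme exponents $-\theta$ and $d-\theta$ have opposite signs. Since $\gcd(2db_0+1,2d^2)=1$, their nonnegative integer combinations form $\frac1{2d}\mathbb Z$. In particular, they include every integer.

Scale each characteristic polynomial by a positive element of $\mathbb K_0$ so that its coefficients lie in $\mathbb Q[t^\star]$. Write $f_j(t,Y_j)$ for the resulting polynomial of $y_j$. For $j\le l$, the numbers

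$$\frac{\partial_j\Psi_i^\sharp(y)}{\partial_{Y_j}f_j(t^\star,y_j)}$$

belong to $\mathbb K$. Append further good elements to the list so that these numbers are rational linear forms $Z_{ij}(y)$. Give the appended elements their own polynomials $f_j$ in the same way.

**Step 4. Positive coefficients.** Let $D$ bound the degrees in $t$ of all the $f_j$. Choose a rational box $\prod_{i\le r}(a_i,b_i)$ containing $t^\star$, and substitute

$$t_i=\frac{a_i+b_i\tau_i}{1+\tau_i}.$$

Put $s(\tau)=2\prod_{i\le r}(1+\tau_i)^D$. For each coefficient polynomial $c(t)$ of an $f_j$, the product $s(\tau)c(t)$ is a polynomial in $\tau$. As the box shrinks, it converges coefficientwise to $c(t^\star)s(\tau)$.

Fix a box so small that, whenever $c\ne0$, all these coefficients have the sign of $c(t^\star)$. Then $\hat f_j=sf_j$ is a polynomial in $(\tau,Y_j)$, and formula (8) applied to $\hat f_j$ is a posynomial $\hat P_j$.

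Add two dependent variables, $Y_0=2$ and $\rho=1/s(\tau)$. Add free variables $\tau_i$ for $i\in I$, with base value $2$. Let $\Gamma$ be the graph of $Y_0$, $\rho$, and the functions $y_j(t)$, over a small rational box around the base point.

No coordinate equals one at the base point. Indeed, the first $r$ free coordinates are transcendental, good elements differ from one, and $\rho<1$. The same holds on $\Gamma$ after shrinking the box.

**Step 5. The equations.** Define

$$\Phi_i=\Psi_i^\sharp(Y)-\sum_{j=1}^lZ_{ij}(Y)\,\rho\,\hat f_j(\tau,Y_j)+\mathbf 1_{i\in I}\Big(\log\frac{Y_0}{\tau_i}-\frac{Y_0-2}{2}\Big)+\eta_i(Y_0-2)^2,$$

where $\eta_i\in\mathbb Q$ makes $\Phi_i(\mathbf 1)=0$. Condition 1 now holds.

On $\Gamma$, each $\hat f_j$ vanishes and $\rho s=1$. By the choice of $Z_{ij}$ and persistence, the second term cancels the dependent partial derivatives of the first. The last two terms have zero $Y_0$-derivative at $Y_0=2$. This proves condition 2 for $\Phi_i$.

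Write $\Phi_i=R_i-\ell_i(\log U)$. On $\Gamma$,

$$R_i=v_i(t),\qquad \ell_i(\log U)=\log u_i(t)+\mathbf 1_{i\in I}\log(\tau_i/2).$$

Condition 4 follows from Step 1. The base point is a zero of $\Phi$ and of $G$. There the Jacobian of $\Phi|_\Gamma$ is block triangular. Its first block is invertible by Step 1, and its second is $-\frac12$ times the identity. The zero can therefore be validated, which gives condition 5.

**Step 6. The posynomial.** Consider the posynomials whose dependent partial derivatives vanish on $\Gamma$. They are closed under sums and products. They include all monomials in $\tau$, all $\hat P_j$, and

$$Y_0+4/Y_0,\qquad s(\tau)^2\rho+1/\rho.$$

By Step 3, products of powers of these posynomials contain any prescribed integer exponents in the dependent variables. Multiplication by a monomial in $\tau$ sets the free exponents. Positive coefficients cannot cancel, so every Laurent monomial occurs in one such posynomial. A finite sum gives a $Q$ satisfying conditions 2 and 3. □

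*Proof of Theorem 8.* Section D.1 proves one implication and the two-group statement. Suppose ZERO is r.e. for $k+1$ groups. Given $S$, enumerate its charts, construct the instances of Lemma 10, and search their certificates in parallel. Acceptance implies $G(U^\star)=0$, and hence $S\in\mathcal E_k$. Lemma 11 shows that every $S\in\mathcal E_k$ is eventually accepted. □

## E PROOF OF THE TWO LIMITS

*Proof of Proposition 9.* Take the logistic loss $\log(1+e^{X_tx})-y_tX_tx$ and $\lambda_2=0$. Then $e^{F(x)}$ is obtained from $U=e^x$ by sums, products, rational powers, and maxima. It is semialgebraic in $U$, so Tarski's theorem decides whether some minimizer has $U_j=1$.

Now take one group and $\lambda_2>0$. Choose a basis $\xi_1,\dots,\xi_r$ of the rational span of the coefficients of $x^\star$. Scale it so that every $X_tx^\star$ is an integer combination of the $\xi_i$. For either loss, active stationarity expresses each nonzero $\lambda_2x_j^\star$ as an element of $\mathbb Q(e^\xi)$. Hence $\mathbb Q(\xi,e^\xi)=\mathbb Q(e^\xi)$.

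Schanuel's conjecture then makes the $r$ numbers $e^{\xi_i}$ algebraically independent. Every coefficient lies in the purely transcendental extension $\mathbb Q(e^\xi)$, whose only algebraic elements are rational. □
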